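\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\crit}{\chi_{\rm cr}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Information Limits for Recovering a Hidden Community\\
Whose Distribution Is Unknown}
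\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A community of $K$ indices is hidden in a symmetric $n\times n$ matrix whose entries have law $P$
inside the community and law $Q$ elsewhere. Hajek, Wu and Xu found the sharp thresholds for weak
and exact recovery by an estimator that is given $P$. We determine how far their thresholds extend
when the estimator is only given a class containing $P$. For $K=o(n)$ and an arbitrary class with
bounded log likelihood ratios, we prove lower bounds and matching achievability results, with sharp
constants. Both thresholds are read from curves describing how fast $P$ can be learned from
$\binom K2$ samples: weak recovery depends on the area under such a curve, and exact recovery also
on an endpoint. For $K=n^\alpha$ and entries that are $d$-dimensional Gaussian vectors or symbols
from an alphabet of size $d+1$, the known-$P$ thresholds remain attainable if and only if
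$d=o(K\log n)$, and we find the explicit thresholds that replace them for larger $d$. For H\"older
densities they remain attainable if and only if the smoothness is at least $1/2$. Finally, if
learning parities with noise is hard, the efficient upgrade from weak to exact recovery does not
extend to unknown $P$.
\end{abstract}

\section{Introduction}

An edge of a network often carries a message type, a vector of measurements, or a real weight. One
may want to find a group of vertices whose interactions are unusual without knowing in what way
they are unusual. The following model describes this task.

\begin{definition}[Hidden Community with Unknown Distribution]
Let $Q$ be a distribution and $\calP$ a class of distributions on a standard Borel space
$\mathcal X$. Let $C^*$ be a uniformly random $K$-subset of $[n]$, and let $P\in\calP$. Given
$C^*$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent, with law $P$ if $\{i,j\}\subset C^*$
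and law $Q$ otherwise. An estimator $\hat C=\hat C(A)\subset[n]$ may be randomized and may depend
on $K$, $Q$ and $\calP$, but not on $P$.
\end{definition}

All parameters may vary with $n$. We assume throughout that $K\to\infty$ and $K=o(n)$.

\begin{definition}[Exact and Weak Recovery]
Exact recovery is possible if some estimator satisfies $\sup_{P\in\calP}\Prob\{\hat C\ne C^*\}\to0$.
Weak recovery is possible if some estimator satisfies
$\sup_{P\in\calP}\Prob\{|\hat C\triangle C^*|>\delta_nK\}\to0$ for some $\delta_n\to0$.
\end{definition}

The case $\calP=\{P\}$ was treated by Hajek, Wu and Xu \cite{HWX}. Under a regularity condition,
they showed that weak recovery is decided by the first of the inequalities
\begin{equation}\label{eq:hwx}
\binom K2 D(P\|Q)>K\log\frac nK,\qquad\qquad K\,E_Q\Big(\frac1K\log\frac nK\Big)>\log n,
\end{equation}
and exact recovery by both, up to factors $1+o(1)$. Here $E_Q$ is the large deviation exponent of
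the log likelihood ratio (LLR) under $Q$. Knowledge of $P$ is introduced there as a simplification.
It looks harmless, since the community contains $\binom K2$ samples from $P$. But these samples
cannot be identified until the community has been found. We therefore ask: \emph{for which classes
can the limits \eqref{eq:hwx} be attained without knowing $P$, and what are the limits for the
other classes?}

We answer both questions for general classes, and evaluate the answer in three cases. In each,
$\mu$ measures the distance from $\calP$ to $Q$.
\begin{itemize}
\item Gaussian case: $Q=\calN(0,I_d)$ and $\calP=\{\calN(v,I_d):\mu\le|v|\le2\mu\}$, where
$\mu^2\log K\to0$.
\item Categorical case: $Q$ is uniform on $d+1$ symbols, and $\calP$ consists of all $P$ with
$\chi^2(P\|Q)\ge\mu^2$ and $|\log\frac{dP}{dQ}|\le b$, where $b\to0$ and $\mu^2\log(d+1)=o(b^2)$.
\item H\"older case: $Q$ is uniform on $[0,1]$, and $\calP$ consists of all densities $r$ with
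$|r(y)-r(z)|\le|y-z|^s$ and $\int(r-1)^2=\mu^2$, where $s\in(0,1]$ is fixed and $\mu\to0$.
\end{itemize}

With $P$ known, the log likelihood of a candidate community is a sum of independent terms, and the
proofs in \cite{HWX} rest on this. With $P$ unknown, the evidence carried by one entry depends on
what has been learned from all the others. For weak recovery we restore additivity by scoring the
entries of each candidate sequentially, in a random order. For exact recovery we must learn a voting
rule from a contaminated estimate of the community, with no structure on $\calP$ to rely on. We do
so by generating a long list of rules and validating them. The main lower bound shows that, after a
genie reveals a suitable number of extra samples, the likelihood of many rows is bounded, up to a
small error, by one common additive score.

\subsection{Related Work}

The closest results on unknown parameters concern settings where adaptation is free. Abbe and
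Sandon \cite{AS} attain the exact recovery threshold of the stochastic block model without knowing
its parameters. Xu, Jog and Loh \cite{XJL} attain the optimal error exponent of the weighted block
model without knowing the edge densities. Their communities have comparable sizes, and their
assumptions include differentiability of the densities. For a single community, Chatterjee et al.\
\cite{Chat} give sufficient conditions for detection when $P$ and $Q$ are only partly known. We are
not aware of an earlier lower bound separating known from unknown $P$ for recovery in the model of
\cite{HWX}, or of recovery thresholds for general classes.

A cost of dimension is known for clustering a two-component Gaussian mixture: the factor $x/(1+x)$
in Corollary~\ref{cor:exact} has a counterpart in the threshold of Ndaoud \cite{Ndaoud}. When $d$
is very large, our weak recovery condition is analogous to the error exponents for uniformity
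testing in \cite{HM,GP}. The prior in the H\"older lower bound is the classical one of Ingster
\cite{IS}. The quantity $F(t)$ below, a divergence from a convex hull of alternatives, appears in
the theory of growth-optimal tests \cite{GHK}.

Several tools are borrowed. Successive withholding, and the use of a small subset of the community
in the converse, follow \cite{HWX}. Scoring data by sequential prediction is Dawid's prequential
idea \cite{Dawid}. Our choice of the number of extra samples is a form of the pinning argument
\cite{Montanari,RT}. The use of reverse hypercontractivity \cite{MOS} with resampling from a
dominating measure is adapted from Liu, van Handel and Verd\'u \cite{LHV}.

\paragraph{Notation}
Logarithms are natural, and sample sizes are rounded down. We put
\[
m=\binom K2,\qquad \ell=\log\frac nK,\qquad \gamma=\frac{\ell}{K},\qquad \beta=\frac{\log n}{K}.
\]
For a distribution $R$, write $r_R=dR/dQ$ and $\E_R[g]=\int g\,dR$. The norm of $L^2(Q)$ is
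$\|\cdot\|$, and $\chi^2(R)=\chi^2(R\|Q)=\|r_R-1\|^2$. ``With high probability'' means with
probability $1-o(1)$. Implied constants may depend on fixed quantities such as $B$ and $\epsilon$
below, but never on the prior.

\section{Overview of Main Results}

\subsection{Background on Predictive Distributions and Assumptions}

Our general theorems use one assumption.

\begin{assumption}\label{ass}
There is a constant $B$ such that $|\log r_P|\le B$ for all $n$ and all $P\in\calP$.
\end{assumption}

It holds in the categorical and H\"older cases, and the Gaussian case reduces to it by truncation.
For a distribution $R$, define
\begin{equation}\label{eq:E}
\psi_R(\lambda)=\log\E_Q[r_R^\lambda],\qquad
\calE(R)=\max_{0\le\lambda\le1}\{\lambda\gamma-\psi_R(\lambda)\}.
\end{equation}
If $D(P\|Q)\ge\gamma$, then $\calE(P)$ is the exponent $E_Q(\gamma)$ in \eqref{eq:hwx}.

A \emph{prior} $\pi$ is the law of a random member $P$ of $\calP$ with a jointly measurable
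density. Given $P\sim\pi$, let $X_1,X_2,\dots$ be i.i.d.\ with law $P$. The \emph{predictive
distribution} $\hat P_t=\E[P\mid X_1,\dots,X_t]$ is the conditional law of $X_{t+1}$ given the
first $t$ samples. Its density $\hat r_t$ also satisfies $|\log\hat r_t|\le B$. By the chain rule,
\[
F_\pi(t)\triangleq\sum_{j=0}^{t-1}\E\,D(\hat P_j\|Q)
=D\Big(\int P^{\otimes t}\,\pi(dP)\,\Big\|\,Q^{\otimes t}\Big).
\]
The thresholds are expressed through
\[
F(t)=\inf_\pi F_\pi(t),\qquad\qquad G(t)=\inf_\pi\E\,\calE(\hat P_t).
\]
Both are defined by i.i.d.\ sampling alone and involve no graph. If $\calP=\{P\}$, then
$F(t)=tD(P\|Q)$ and $G(t)=\calE(P)$, and the two theorems below reduce to \eqref{eq:hwx}.

\subsection{Weak Recovery}

\begin{theorem}\label{thm:weak}
Under Assumption~\ref{ass}, weak recovery is possible if
\[
\liminf_{n\to\infty}\frac{F(m)}{K\log(n/K)}>1.
\]
Conversely, weak recovery requires
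\begin{equation}\label{eq:weaknec}
\liminf_{n\to\infty}\frac{F(m)}{K\log(n/K)}\ge1.
\end{equation}
\end{theorem}

\begin{corollary}[Weak recovery in the Gaussian and categorical cases]\label{cor:weak}
Let $x=\binom K2\mu^2/d$ and
\[
\mathsf W=\liminf_{n\to\infty}\ \frac{K\mu^2}{4\log(n/K)}\Big(1-\frac{\log(1+x)}{x}\Big).
\]
Weak recovery is possible if $\mathsf W>1$ and impossible if $\mathsf W<1$.
\end{corollary}

\subsection{Exact Recovery}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass}, exact recovery is possible if, for some fixed $\epsilon>0$,
\begin{equation}\label{eq:exactsuff}
\liminf_{n\to\infty}\frac{F((1-\epsilon)m)}{K\log(n/K)}>1
\quad\text{and}\quad
\liminf_{n\to\infty}\frac{K\,G((1-\epsilon)m)}{\log n}>1.
\end{equation}
Conversely, exact recovery requires \eqref{eq:weaknec} and, for every fixed $\epsilon>0$,
\begin{equation}\label{eq:exactnec}
\liminf_{n\to\infty}\frac{K\,G((1+\epsilon)m)}{\log n}\ge1.
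\end{equation}
\end{theorem}

The factors $1\pm\epsilon$ allow for classes that are learned abruptly at some sample size. They
disappear in our examples.

\begin{corollary}[Exact recovery in the Gaussian and categorical cases]\label{cor:exact}
With $x$ and $\mathsf W$ as in Corollary~\ref{cor:weak}, let
\[
\mathsf V=\liminf_{n\to\infty}\ \frac{K\mu^2}{(\sqrt{2\log n}+\sqrt{2\log K})^2}\cdot\frac{x}{1+x}.
\]
Exact recovery is possible if $\min\{\mathsf W,\mathsf V\}>1$ and impossible if
$\min\{\mathsf W,\mathsf V\}<1$.
\end{corollary}

\begin{remark}\label{rmk:price}
Deleting the two factors that involve $x$ gives the thresholds for known $P$
\cite[Corollaries 2 and 4]{HWX}. Let $K=\lfloor n^\alpha\rfloor$ with $\alpha\in(0,1)$ fixed. At
those thresholds $\mu^2\asymp(\log n)/K$, so $x\asymp(K\log n)/d$. Hence they can be attained
without knowing $P$ \emph{if and only if} $d=o(K\log n)$. This is far below the number $\binom K2$
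of samples from $P$ in the data.
\end{remark}

\begin{remark}
The two guarantees pay different prices. For $K=\lfloor n^\alpha\rfloor$ and
$K\log n\ll d\ll K^3/\log^3n$, the conditions $\mathsf W=1$ and $\mathsf V=1$ correspond to
\[
\mu^2\sim4\sqrt{\frac{d\log(n/K)}{K^3}}\qquad\text{and}\qquad
\mu^2\sim2\sqrt{\frac d{K^3}}\Big(\sqrt{\log n}+\sqrt{\log K}\Big).
\]
The weak and exact thresholds then coincide precisely when $\alpha\le9/25$. With $P$ known, they
coincide precisely when $\alpha\le1/9$ \cite{HWX}.
\end{remark}

\subsection{How Far the Known-$P$ Results Extend}

The positive half of Remark~\ref{rmk:price} holds for every class of small linear dimension. This
includes every class satisfying Assumption~\ref{ass} on a small alphabet, with arbitrary $Q$.

\begin{corollary}[Low-dimensional classes]\label{cor:free}
Suppose that Assumption~\ref{ass} holds, the densities $r_P$ span a space of dimension $d$, and
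$\liminf K\inf_{P}D(P\|Q)/\log(n/K)>2$. If $d=o(K\log(n/K))$, weak recovery is possible. If
$d=o(K\log n)$ and $\liminf K\inf_P\calE(P)/\log n>1$, exact recovery is possible.
\end{corollary}

For nonparametric classes there is a critical smoothness.

\begin{corollary}[H\"older case]\label{cor:holder}
Let $K=\lfloor n^\alpha\rfloor$ with $\alpha\in(0,1)$ fixed. If $s\ge1/2$, the conclusions of
Corollaries \ref{cor:weak} and \ref{cor:exact} hold with the factors involving $x$ deleted. If
$s<1/2$, there are constants $c_1,c_2>0$ such that, with
\[
\mu_s^2=\Big(\frac{\log n}{K^3}\Big)^{\frac{2s}{4s+1}},
\]
weak recovery is impossible for $\mu^2\le c_1\mu_s^2$ and exact recovery is possible for
$\mu^2\ge c_2\mu_s^2$. In this case $\mu_s^2$ exceeds the known-$P$ thresholds by a power of $n$.
\end{corollary}

The other main conclusion of \cite{HWX} is that, whenever exact recovery is possible, weak recovery
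can be upgraded to it in linear time. This does not extend to general classes, under the standard
assumption that learning parities with noise is hard \cite{BFKL}. The assumption is that no
algorithm running in time polynomial in $p$ distinguishes, with constant advantage, uniform samples
on $\mathbb F_2^{p}\times\mathbb F_2$ from samples $(a,\langle a,z\rangle+\zeta)$. Here $z$ is a
common uniform secret, each $a$ is uniform, and each $\zeta$ is ${\rm Bern}(1/4)$.

\begin{proposition}\label{prop:lpn}
There are $K$, $Q$ and $\calP$ satisfying Assumption~\ref{ass} for which exact recovery is possible
and thresholding row sums achieves weak recovery, but no polynomial-time algorithm achieves exact
recovery if learning parities with noise is hard.
\end{proposition}

Our lower bounds hold although $Q$ and $K$ are known. The matching estimators use this knowledge
and are not efficient. As in \cite{HWX}, the cases of equality are left undecided.

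Section~\ref{sec:prelim} collects preliminaries. Sections \ref{sec:weak} and \ref{sec:exact} prove
Theorems \ref{thm:weak} and \ref{thm:exact}. The corollaries and Proposition~\ref{prop:lpn} are
proved in the appendices.

\section{On the Assumption on $\calP$ and $Q$}\label{sec:prelim}

In this section $R$ and $R'$ are distributions whose densities $r$ and $r'$ lie in $[e^{-B},e^B]$.

\begin{lemma}\label{lmm:basic}
The following hold, with constants depending only on $B$, and on $\theta$ in (c).
\begin{enumerate}
\item[(a)] $D(R\|Q)\asymp-\psi_R(1/2)\asymp\chi^2(R)$. In particular $\chi^2(R)=O(\calE(R))$.
\item[(b)] $\psi_R(1-u)\le-u(1-c_0u)D(R\|Q)$ for $u\in[0,1]$, and
$\gamma\le\calE(R)\le\max\{\gamma,D(R\|Q)\}$.
\item[(c)] $\E_R[(r/r')^\theta]\le\exp(c_\theta\|r-r'\|^2)$ for each fixed $\theta\ge1$.
\item[(d)] If $B=o(1)$, then $D(R\|Q)=(\frac12+o(1))\chi^2(R)$ and
$-\psi_R(\lambda)=(\frac12+o(1))\lambda(1-\lambda)\chi^2(R)$, uniformly in $R$ and
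$\lambda\in[0,1]$.
\item[(e)] $|D(R\|Q)-D(R'\|Q)|+|\calE(R)-\calE(R')|=O\big(\|r-r'\|(\|r-1\|+\|r'-1\|)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D(R\|Q)=\E_Q[r\log r-r+1]$ and $1-e^{\psi_R(\lambda)}=\E_Q[\lambda r+1-\lambda-r^\lambda]$,
with $\psi_R\in[-B,0]$ on $[0,1]$. Both integrands and their first derivatives in $r$ vanish at
$r=1$. Their second derivatives are $1/r$ and $\lambda(1-\lambda)r^{\lambda-2}$. This gives (a) and
(d), and with Cauchy--Schwarz it gives (e).

The function $\psi_R$ is convex, with $\psi_R(1)=0$ and $\psi_R'(1)=D(R\|Q)$. On $[0,1]$, $\psi_R''$
is the variance of $\log r$ under a law of bounded density, so it is $O(\chi^2(R))$. Taylor's
theorem gives the first part of (b). The second follows by taking $\lambda=1$ in \eqref{eq:E}, and
from $-\psi_R(\lambda)\le(1-\lambda)D(R\|Q)$. For (c), put $y=r/r'$. Then
$\E_R[y^\theta]=\E_{R'}[y^{1+\theta}]$ and $\E_{R'}[y]=1$, and we expand $y^{1+\theta}$ to second
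order at $1$.
\end{proof}

The functionals $D(\cdot\|Q)$, $\chi^2$ and $\calE$ are convex, and $\hat r_t$ is a martingale in
$L^2(Q)$. Their expectations at $\hat P_t$ are therefore nondecreasing in $t$, and so are $F$ and
$G$. For a given prior write $\chi_t=\E\,\chi^2(\hat P_t)$. Orthogonality of martingale increments
gives
\begin{equation}\label{eq:orth}
\E\|\hat r_t-\hat r_j\|^2=\chi_t-\chi_j,\qquad j\le t.
\end{equation}

Next we attach a voting score to $R$. Let $\lambda_R$ be the maximizer in \eqref{eq:E}, and put
\[
f_R=\log r-\gamma,\qquad\qquad h_R=e^{-(1-\lambda_R)f_R}.
\]

\begin{lemma}\label{lmm:score}
Suppose $\calE(R)=O(\beta)$ and $\beta=O(1)$. Then:
\begin{enumerate}
\item[(a)] $\E_Q[e^{\lambda_Rf_R}]=e^{-\calE(R)}$, $\ \E_R[h_R]=e^{\gamma-\calE(R)}$, and
$1\le\E_Q[h_R]\le e^{O(\beta)}$.
\item[(b)] $\E_R[f_Rh_R]\le0$, with equality if $\lambda_R<1$.
\item[(c)] The functions $f_R$, $h_R$ and $f_Rh_R$ are $O(1)$. They have variance $O(\beta)$ under
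every law whose density with respect to $Q$ is $O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identities in (a) restate the definitions. Jensen's inequality and $\E_Q[f_R]\le0$ give
$\E_Q[h_R]\ge1$. Also $\E_Q[h_R]\le e^\gamma(\E_Q[1/r])^{1-\lambda_R}\le e^{O(\beta)}$ by
Lemma~\ref{lmm:basic}(a),(c). The quantity in (b) is a positive multiple of
$\psi_R'(\lambda_R)-\gamma$. Since $\psi_R'(0)\le0<\gamma$, we have $\lambda_R>0$, and (b) is the
first-order condition in \eqref{eq:E}. The functions in (c) are bounded Lipschitz functions of $r$,
and $\|r-1\|^2=O(\beta)$.
\end{proof}

Finally, for achievability we may assume that $P$ is drawn from a known prior.

\begin{lemma}\label{lmm:minimax}
Fix a bounded loss function of $(\hat C,C^*)$. If every finitely supported prior admits an
estimator with average risk at most $\delta$, then some estimator has risk at most $\delta$ for
every $P\in\calP$.
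\end{lemma}

\begin{proof}
A randomized estimator is a finite tuple of nonnegative functions in
$L^\infty(Q^{\otimes\binom n2})$ that sum to one. These tuples form a convex, weak-$*$ compact set,
on which each risk is affine and continuous. The claim is then the minimax theorem.
\end{proof}

\section{Weak Recovery for General Classes}\label{sec:weak}

We prove sufficiency in a form that tolerates withheld indices, as Section~\ref{sec:exact}
requires.

\begin{lemma}\label{lmm:weak}
Fix $\epsilon>0$. Let $K/2\le k\le K$ and suppose $F(\binom k2)\ge(1+\epsilon)K\ell$. For every
finitely supported prior and every $V\subset[n]$ with $|V|\ge k$, there is an estimator
$\hat C\subset V$ of size $k$, using only entries inside $V$, such that
\[
\Prob\big\{|\hat C\setminus C^*|\ge K\ell^{-1/4}\ \big|\ C^*\big\}=o(1)
\qquad\text{whenever }|C^*\cap V|\ge k.
\]
The bound is uniform in the prior, $V$ and $C^*$.
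\end{lemma}

\begin{proof}
Put $N=\binom k2$, and order the pairs of $V$ uniformly at random. Given a $k$-set $C\subset V$,
list its pairs in this order as $e_1,\dots,e_N$. Give $e_t$ the score $\log\hat r_{t-1}(A_{e_t})$,
where $\hat r_{t-1}$ is computed from $A_{e_1},\dots,A_{e_{t-1}}$. For $T\subset C$, let $W_C(T)$ be
the total score of the pairs of $C$ that meet $T$. Call $C$ \emph{admissible} if
\[
W_C(T)\ge(1+\epsilon/2)|T|\ell\qquad\text{for all }T\subset C\text{ with }|T|\ge K\ell^{-1/4}.
\]
The estimator returns an admissible set if there is one, and an arbitrary $k$-set otherwise.

\emph{False sets are not admissible.} Let $T=C\setminus C^*$ have size $j\ge K\ell^{-1/4}$. Each
entry meeting $T$ has law $Q$ and is independent of the earlier entries, so $\E\,e^{W_C(T)}=1$. Thus
$C$ is admissible with probability at most $e^{-(1+\epsilon/2)j\ell}$. For each $j$ there are at
most $2^K(en/j)^j=e^{(1+o(1))j\ell}$ such sets. Since $\ell\to\infty$, with high probability none of
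them is admissible.

\emph{A true set is admissible.} Fix a $k$-set $C\subset C^*\cap V$. Put $X_t=A_{e_t}$ and
$D_t=D(\hat P_{t-1}\|Q)\in[0,B]$. The sequence $X=(X_1,\dots,X_N)$ is independent of the random
order. We first show that, with high probability,
\begin{equation}\label{eq:area}
\sum_{t=1}^ND_t\ge F(N)-K\sqrt\ell.
\end{equation}
Let
\[
\Lambda=\sum_{t=1}^N\log\hat r_{t-1}(X_t)=\log\int\prod_{t=1}^Nr_{P'}(X_t)\,\pi(dP'),
\]
and let $\mathcal B$ be the set of $P$ with $\E[\Lambda\mid P]<F(N)-K$. If $\pi(\mathcal B)>0$,
restricting the integral to $\mathcal B$ gives
\[
F(N)-K>\E[\Lambda\mid P\in\mathcal B]\ge F_{\pi(\cdot|\mathcal B)}(N)+\log\pi(\mathcal B)
\ge F(N)+\log\pi(\mathcal B).
\]
So $\pi(\mathcal B)\le e^{-K}$. Changing one sample changes $\Lambda$ by at most $2B$, so
$\var(\Lambda\mid P)=O(K^2)$ by the Efron--Stein inequality. Also $\Lambda-\sum_tD_t$ is a sum of
$N$ bounded martingale differences, so its second moment is $O(K^2)$. Chebyshev's inequality now
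gives \eqref{eq:area}.

Fix $T\subset C$, and let $I\subset[N]$ be the set of positions of the pairs meeting $T$. It is a
uniformly random subset of its size, independent of $X$, and $|I|/N\ge|T|/k\ge|T|/K$. Put
$u=\ell^{-1/2}$. Given the past, $\hat r_{t-1}(X_t)^{-u}$ has mean $\exp(\psi_{\hat P_{t-1}}(1-u))$.
Lemma~\ref{lmm:basic}(b) therefore gives
\[
\E\exp\Big(-uW_C(T)+u(1-c_0u)\sum_{t\in I}D_t\Big)\le1.
\]
A sum sampled without replacement is dominated in convex order by the sum sampled with replacement
\cite[Theorem 4]{Hoeffding}. Hence
\[
\E\Big[e^{-u\sum_{t\in I}D_t}\,\Big|\,X\Big]\le\Big(\frac1N\sum_{t=1}^Ne^{-uD_t}\Big)^{|I|}
\le\exp\Big(-u(1-Bu)\frac{|I|}N\sum_{t=1}^ND_t\Big).
\]
Apply Markov's inequality at level $e^K$ to both displays, and take a union bound over $T$. With
probability at least $1-2(2/e)^K$,
\[
W_C(T)\ge(1-O(u))\frac{|T|}K\sum_{t=1}^ND_t-2K\sqrt\ell\qquad\text{for all }T\subset C.
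\]
If $|T|\ge K\ell^{-1/4}$, the right side is at least $(1+\epsilon-o(1))|T|\ell$ by \eqref{eq:area}.
So $C$ is admissible with high probability.
\end{proof}

\paragraph{Sufficiency in Theorem~\ref{thm:weak}}
Apply Lemma~\ref{lmm:weak} with $V=[n]$ and $k=K$. Then apply Lemma~\ref{lmm:minimax}, with the
indicator of $|\hat C\triangle C^*|>2K\ell^{-1/4}$ as the loss. \qed

\paragraph{Necessity in Theorem~\ref{thm:weak}}
For any prior, $F_\pi(m)$ is the divergence of the law of $(C^*,A)$ from the law under which $A$
has i.i.d.\ $Q$ entries independent of $C^*$. Suppose $\hat C$ achieves weak recovery, where we may
take $\delta_nK\ge1$. The event $|\hat C\triangle C^*|\le\delta_nK$ has probability $1-o(1)$ under
the first law. Under the second, its probability is at most
\[
\binom nK^{-1}\sum_{j\le\delta_nK}\binom nj
\le e^{-K\ell}\Big(\frac{en}{\delta_nK}\Big)^{\delta_nK}=e^{-(1-o(1))K\ell}.
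\]
Data processing gives $F_\pi(m)\ge(1-o(1))K\ell$, uniformly in $\pi$. \qed

\section{Exact Recovery for General Classes}\label{sec:exact}

\subsection{The Sufficient Condition and a Learned Voting Procedure}

Assume \eqref{eq:exactsuff}. By monotonicity we may decrease $\epsilon$ so that $\epsilon<1/2$ and,
for all large $n$,
\begin{equation}\label{eq:margin}
F(t)\ge(1+\epsilon)K\ell,\qquad G(t)\ge(1+2\epsilon)\beta,\qquad
\text{where }t=\lfloor(1-\epsilon)m\rfloor.
\end{equation}
Lemma~\ref{lmm:basic}(b) then gives $\gamma<\beta\le B$. By Lemma~\ref{lmm:minimax} we may fix a
prior with finite support $\calP_0$.

Let $\calR$ be the set of mixtures $R$ of members of $\calP_0\cup\{Q\}$ that satisfy
$\calE(R)=(1+\epsilon)\beta$. By Lemma~\ref{lmm:score}(a), every $R\in\calR$ has
\[
\E_R[h_R]=\kappa\triangleq(Kn^\epsilon)^{-1/K}\in[e^{-2B},1).
\]
Call $R\in\calR$ \emph{good for $P$} if $\E_P[h_R]\le\kappa e^{\epsilon\beta/4}$. The next lemma
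turns the bound on $G(t)$, which concerns only expectations, into a list that almost always
contains a good member.

\begin{lemma}\label{lmm:list}
There is a randomized map from $\mathcal X^t$ to lists of $e^{o(K\log n)}$ members of $\calR$ with
the following property. If the input has law $P^{\otimes t}$ with $P\in\calP_0$, then with high
probability, uniformly in $P$ and $\calP_0$, the list has a member that is good for $P$.
\end{lemma}

\begin{proof}
We first find a learner that succeeds with small probability. Take any prior on $\calP_0$. Since
$\calE(\hat P_t)\le B$, \eqref{eq:margin} shows that $\calE(\hat P_t)\ge(1+\epsilon)\beta$ with
probability at least $\epsilon\beta/B$. On this event, since $\calE(Q)=\gamma$, continuity gives
$w\in(0,1]$ such that $R=(1-w)Q+w\hat P_t\in\calR$. As $\E_Q[h_R]\ge1>\kappa=\E_R[h_R]$, we have
$\E_{\hat P_t}[h_R]\le\kappa$. The left side is the posterior mean of $\E_P[h_R]$. By Markov's
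inequality, $R$ is good for $P$ with posterior probability at least $1-e^{-\epsilon\beta/4}$.

Thus every prior on $\calP_0$ admits a learner with average success probability
$\Omega(\beta^2)=\omega(K^{-2})$. The vectors of success probabilities of randomized learners form
a convex subset of $\mathbb R^{\calP_0}$. By the minimax theorem, one learner succeeds with
probability at least $K^{-2}$ for every $P\in\calP_0$.

We now amplify. Put $\eta=\sqrt{\log n}/K=o(1)$. A \emph{trial} replaces each input sample,
independently with probability $\eta$, by a fresh draw from $Q$, and then runs the learner. Fix $P$,
and let $g:\mathcal X^t\to[0,1]$ be the learner's success probability as a function of its input.
Define
\[
\mathsf T_{R,\eta}=\big((1-\eta)\,{\rm Id}+\eta\,\E_R\big)^{\otimes t}.
\]
On input $X$, a trial succeeds with probability $\mathsf T_{Q,\eta}g(X)$. Since $Q\ge e^{-B}P$,
comparing the kernels coordinate by coordinate gives
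$\mathsf T_{Q,\eta}g\ge(1-\eta)^t\,\mathsf T_{P,\eta'}g$, where $\eta'=e^{-B}\eta$.

Reverse hypercontractivity (\cite{MOS}; see also \cite{LHV}) states that, for $X\sim P^{\otimes t}$,
any bounded $g\ge0$ and any $\eta'\in(0,1)$,
\[
\E\log\mathsf T_{P,\eta'}g(X)\ge\frac1{\eta'}\log\E\big[g(X)^{\eta'}\big].
\]
Here $\E[g^{\eta'}]\ge\E[g]\ge K^{-2}$. So the nonnegative variable $-\log\mathsf T_{Q,\eta}g(X)$
has mean $O(\eta t+\eta^{-1}\log K)=O(K\sqrt{\log n})$. With high probability it is at most
$K\log^{2/3}n$. The outputs of $\lceil\exp(2K\log^{2/3}n)\rceil$ independent trials on the same
input form the required list.
\end{proof}

Fix $\delta\le\epsilon/8$ with $1/\delta$ an integer, and put
\[
k=\lfloor(1-\delta)K-K^{2/3}\rfloor,\qquad\qquad \rho=K\ell^{-1/4}+3K^{2/3}=o(K).
\]
For large $n$ we have $\binom k2\ge t+\epsilon m/2$. The estimator is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
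\caption{Weak recovery, validation and voting}\label{alg}
\begin{algorithmic}[1]
\STATE (Withholding) Split $[n]$ into $1/\delta$ blocks whose sizes differ by at most one. For each
block $S$, carry out steps 2--5 with $V=[n]\setminus S$.
\STATE (Weak recovery) Compute the $k$-set $\hat C\subset V$ of Lemma~\ref{lmm:weak}.
\STATE (Listing) For every $k$-set $C\subset V$, apply Lemma~\ref{lmm:list} to the first $t$
entries inside $C$, in lexicographic order. For each $R$ in the list, let $\bar h(C,R)$ be the
average of $h_R$ over the remaining entries inside $C$.
\STATE (Validation) Among these pairs $(C,R)$ with $|C\setminus\hat C|\le\rho$, select one
minimizing $\bar h(C,R)$.
\STATE (Voting) Accept $i\in S$ if $\sum_{j\in\hat C}f_R(A_{ij})\ge0$.
\STATE Output the set of all accepted indices.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:exact}]
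The number of blocks is fixed, so it suffices to treat one. By Chebyshev's inequality,
$k\le|C^*\cap V|\le k+3K^{2/3}$ with high probability. Condition on such a $C^*$, and fix a $k$-set
$C_0\subset C^*\cap V$. By Lemma~\ref{lmm:weak}, $|\hat C\setminus C_0|\le\rho$ with high
probability. The sets $C$ considered in step~4 then include $C_0$. They all belong to the
deterministic family of $k$-sets with $|C\setminus C_0|\le2\rho$, which has at most
$2^K(n+1)^{2\rho}=e^{o(K\log n)}$ members.

Fix $C$ in this family and a position in its list, and condition on $P$ and on the distribution $R$
in that position. Then $\bar h(C,R)$ is an average of at least $\epsilon m/2$ independent bounded
terms, each of variance $O(\beta)$. Its mean is a convex combination of $\E_P[h_R]$ and
$\E_Q[h_R]$. Put $\xi=\epsilon e^{-2B}/8$. By Bernstein's inequality, $\bar h(C,R)$ differs from its
mean by more than $\xi\beta$ with probability $e^{-\Omega(m\beta)}=e^{-\Omega(K\log n)}$. With high
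probability this happens for no $C$ in the family and no member of its list.

With high probability the list of $C_0$ has a good member. The mean of the selected pair is then at
most $\kappa e^{\epsilon\beta/4}+2\xi\beta\le\kappa e^{\epsilon\beta/2}<1$. Since $\E_Q[h_R]\ge1$,
the selected $R$ satisfies
\begin{equation}\label{eq:selected}
\E_P[h_R]\le\kappa e^{\epsilon\beta/2}=(Kn^{\epsilon/2})^{-1/K}.
\end{equation}

Given $P$ and $C^*$, the pair $(\hat C,R)$ is independent of the entries between $S$ and $V$.
Condition on a value for which $|\hat C\setminus C_0|\le\rho$ and \eqref{eq:selected} hold, and use
Chernoff's bound with Lemma~\ref{lmm:score}(a). An index of $S\setminus C^*$ is accepted with
probability at most $e^{-k(1+\epsilon)\beta}=o(1/n)$. An index of $S\cap C^*$ is rejected with
probability at most
\[
\E_P[h_R]^{k-\rho}\,\E_Q[h_R]^{\rho}\le(Kn^{\epsilon/2})^{-(1-\delta)}n^{o(1)}
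\le K^{-1}n^{\delta-(1-\delta)\epsilon/2+o(1)}=o(1/K).
\]
A union bound completes the proof.
\end{proof}

\subsection{The Necessary Condition}

The lower bound follows from the next lemma, which we also apply directly in the examples.

\begin{lemma}\label{lmm:converse}
Fix $\epsilon\in(0,1)$ and let $T=\lfloor(1+\epsilon)m\rfloor$. Under Assumption~\ref{ass}, suppose
that a sequence of priors satisfies $\chi_T=O(\beta)$ and
\begin{equation}\label{eq:low}
\Prob\{\calE(\hat P_t)\le(1-\epsilon)\beta\}\ge\epsilon\qquad\text{for all }t\le T.
\end{equation}
Under these priors, every estimator has $\Prob\{\hat C\ne C^*\}\ge\epsilon/4-o(1)$.
\end{lemma}

\begin{proof}
Since $\calE\ge\gamma$, \eqref{eq:low} forces $K\ge n^\epsilon$, so $\beta\to0$. Put
\[
\eta=\epsilon/8,\qquad K_o=\lfloor K/\log K\rfloor,\qquad k=K-K_o,\qquad
N=m-\binom k2\asymp KK_o.
\]

\emph{Step 0: choosing the genie.} For $j\le m$, telescoping gives
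$\sum_{t=m}^T(\chi_t-\chi_{t-j})\le j\chi_T$. By Markov's inequality some $t_1\in[m,T]$ satisfies
$\chi_{t_1}-\chi_{t_1-j}\le3j\chi_T/(\epsilon m)$ for both $j=K$ and $j=N$. With $t_0=t_1-N$, this
reads
\begin{equation}\label{eq:pin}
\chi_{t_1}-\chi_{t_1-K}=O(\beta/K),\qquad\qquad\chi_{t_1}-\chi_{t_0}=o(\beta).
\end{equation}
Give the estimator $t_1-m$ extra independent samples from $P$, which can only help it.

By symmetry, we analyze the posterior when $C^*=[K]$. Let $U=[K_o]$ and $W=C^*\setminus U$. The
extra samples and the entries inside $W$ make $t_0$ samples. Let $R$, with density $r$, be the
predictive distribution given these. Let $R_1$, with density $r_1$, be the predictive distribution
given all $t_1$ samples, that is, the extra ones and all entries inside $C^*$. By \eqref{eq:orth}
and \eqref{eq:pin}, $\E\|r_1-r\|^2=o(\beta)$. Write $f,h,\lambda$ for $f_R,h_R,\lambda_R$.

\emph{Step 1: many rows have a low additive score.} We show that, with probability at least
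$\epsilon-o(1)$, at least $n^{\epsilon/2}$ indices $i\in U$ satisfy
\begin{equation}\label{eq:lowrow}
Y_i\triangleq\sum_{j\in W}f(A_{ij})\le\eta\log n.
\end{equation}
Let $\mathcal G=\{\calE(R)\le(1-\epsilon)\beta\}$, so that $\Prob(\mathcal G)\ge\epsilon$. Let $g$
be $h$ or $fh$. Both $\mathcal G$ and $g$ are determined by the first $t_0$ samples. The posterior
mean $\E_{R_1}[g]$ estimates $\E_P[g]$ at least as well, in mean square, as the average of $g$ over
the other $N$ samples. Lemma~\ref{lmm:score}(c) thus gives
\[
\E\big[\mathbf 1_{\mathcal G}(\E_P[g]-\E_{R_1}[g])^2\big]=O(\beta/N)=o(\beta^2).
\]
Also $(\E_{R_1}[g]-\E_R[g])^2\le\|r_1-r\|^2\,\var_Q(g)$, whose expectation on $\mathcal G$ is
$o(\beta^2)$. So, with probability at least $\epsilon-o(1)$, the event $\mathcal G$ holds and
\[
\E_P[h]=\E_R[h]+o(\beta),\qquad\qquad\E_P[fh]=\E_R[fh]+o(\beta).
\]
Condition on values of $P$ and of the first $t_0$ samples for which this is so. The variables $Y_i$,
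$i\in U$, are then i.i.d.

Define $d\tilde P=h\,dP/\E_P[h]$. By Lemma~\ref{lmm:score}(b),(c), if the entries of a row have law
$\tilde P$, then $Y_i$ has variance $O(\log n)$ and mean at most $o(\log n)$. If $\lambda<1$, the
mean is $o(\log n)$ in absolute value. So, with $\tilde P^{\otimes k}$-probability at least $1/2$,
both $Y_i\le\eta\log n$ and $(1-\lambda)Y_i\ge-\eta\log n$. The density of $P^{\otimes k}$ with
respect to $\tilde P^{\otimes k}$ is $\E_P[h]^ke^{(1-\lambda)Y_i}$. Hence \eqref{eq:lowrow} has
conditional probability at least
\[
\tfrac12\,n^{-\eta}\,\E_P[h]^k\ \ge\ n^{-\eta-o(1)}e^{K(\gamma-\calE(R))}\ \ge\
n^{\epsilon-\eta-o(1)}/K.
\]
The number of such rows is binomial with mean at least $n^{\epsilon-\eta-o(1)}$, which proves the
claim.

\emph{Step 2: the additive score bounds the likelihood of every row in $U$.} For $i\in U$, let
$A_i=(A_{ij})_{j\in C^*\setminus\{i\}}$. Let $\Phi_i$ be the conditional density of $A_i$, with
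respect to $Q^{\otimes(K-1)}$, given the other $t_1-K+1$ samples. Here $P$ is integrated out. We
show that, with high probability,
\begin{equation}\label{eq:delta}
\Delta_i\triangleq\log\Phi_i(A_i)-\sum_{j\in W}\log r(A_{ij})\le\eta\log n
\qquad\text{for all }i\in U.
\end{equation}
Reveal the entries of $A_i$ last, one at a time, and let $r_{ij}$ be the predictive density just
before $A_{ij}$ is revealed. Put $r'_j=r$ for $j\in W$ and $r'_j=1$ for $j\in U$. Then
$\Delta_i=\sum_j\log(r_{ij}/r'_j)(A_{ij})$, where $j$ ranges over $C^*\setminus\{i\}$. Let
$H_i=\sum_j\|r_{ij}-r'_j\|^2$ and $\theta=3/\eta$. Applying Lemma~\ref{lmm:basic}(c) to one entry at
a time gives $\E\exp(\theta\Delta_i-c_\theta H_i)\le1$. So, with high probability,
\[
\theta\Delta_i\le2\log n+c_\theta H_i\qquad\text{for all }i\in U.
\]
By the triangle inequality,
\[
\max_{i\in U}H_i\le3\sum_{i\in U}\sum_j\|r_{ij}-r_1\|^2+3K\|r_1-r\|^2+3K_o\|r-1\|^2.
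\]
Each $r_{ij}$ is based on at least $t_1-K$ of the $t_1$ exchangeable samples. By \eqref{eq:orth} and
\eqref{eq:pin}, the three terms have means $O(K_o\beta)$, $o(K\beta)$ and $O(K_o\beta)$. All are
$o(\log n)$. Thus $c_\theta\max_iH_i\le\log n$ with high probability, and \eqref{eq:delta} follows.

\emph{Step 3: an outsider can replace a member.} Since
$\sum_{j\in W}\log r(A_{ij})=Y_i+k\gamma\le Y_i+\ell$, Steps 1 and 2 show that, with probability at
least $\epsilon-o(1)$, at least $n^{\epsilon/2}$ indices $i\in U$ satisfy
\begin{equation}\label{eq:lowphi}
\Phi_i(A_i)\le n^{1+2\eta}/K.
\end{equation}
Call $i$ \emph{safe} if $A_i$ belongs to the set
\[
\mathcal S_i=\big\{y:\ Q^{\otimes(K-1)}\{\Phi_i\ge\Phi_i(y)\}\le1/n\big\}.
\]
This set has $Q^{\otimes(K-1)}$-measure at most $1/n$. Since $\Phi_i$ is the conditional density of
$A_i$, the probability that $i$ is safe and satisfies \eqref{eq:lowphi} is at most $n^{2\eta}/K$.
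The expected number of such indices is at most $n^{\epsilon/4}$. Hence, with probability at least
$\epsilon-o(1)$, some $i\in U$ is not safe. Take the first one.

This choice depends only on the extra samples and the entries inside $C^*$. Given those, the
vectors $(A_{i'j})_{j\in C^*\setminus\{i\}}$ for $i'\notin C^*$ are i.i.d.\ with law
$Q^{\otimes(K-1)}$. With probability at least $1-(1-1/n)^{n-K}\ge1/2$, one of them has
$\Phi_i$-value at least $\Phi_i(A_i)$. The ratio of these two values is the ratio of the posterior
probabilities of $(C^*\setminus\{i\})\cup\{i'\}$ and $C^*$. So, with probability at least
$\epsilon/2-o(1)$, $C^*$ is not the unique maximizer of the posterior. The error probability of any
estimator is at least half the probability of this event.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:exact}]
Theorem~\ref{thm:weak} gives \eqref{eq:weaknec}. Suppose \eqref{eq:exactnec} fails. After
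decreasing $\epsilon$ and passing to a subsequence, there are priors with
$\E\,\calE(\hat P_T)\le(1-2\epsilon)\beta$. Lemma~\ref{lmm:basic}(a) gives $\chi_T=O(\beta)$.
Monotonicity in $t$ and Markov's inequality give \eqref{eq:low}. By Lemma~\ref{lmm:converse}, exact
recovery is impossible.
\end{proof}

\appendix

\section{Linear Learners and the Proof of Corollary~\ref{cor:free}}\label{app:linear}

Let $\phi=(\phi_1,\dots,\phi_d)$ be orthonormal and centered in $L^2(Q)$. Put
$\vartheta=\E_P[\phi]$ and $\bar\phi=t^{-1}\sum_{j\le t}\phi(X_j)$. Given $P$, the vector
$\bar\phi$ has mean $\vartheta$, and
\begin{equation}\label{eq:mse}
\E|\bar\phi-\vartheta|^2\le e^Bd/t.
\end{equation}

\begin{lemma}\label{lmm:linear}
If $|\E_P[\phi]|\ge\nu$ for all $P\in\calP$, then every prior satisfies
$\chi_t\ge t\nu^4/(t\nu^2+e^Bd)$.
\end{lemma}

\begin{proof}
Let $\hat\vartheta=\E_{\hat P_t}[\phi]$, the posterior mean of $\vartheta$, and let
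$y=\E|\vartheta|^2\ge\nu^2$. Then
$\E\langle\hat\vartheta,\bar\phi\rangle=\E\langle\vartheta,\bar\phi\rangle=y$ and
$\E|\bar\phi|^2\le y+e^Bd/t$. The Bessel and Cauchy--Schwarz inequalities give
$\chi_t\ge\E|\hat\vartheta|^2\ge y^2/(y+e^Bd/t)$, which is increasing in $y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Take for $\phi$ an orthonormal basis of the span of the functions $r_P-1$. It has at most $d$
elements. The posterior mean minimizes mean square error, so \eqref{eq:mse} gives
$\E\|\hat r_t-r_P\|^2\le e^Bd/t$ for every prior. Let $\bar D=\E\,D(P\|Q)$. By
Lemma~\ref{lmm:basic}(a),(e),
\[
\E\big|D(\hat P_t\|Q)-D(P\|Q)\big|+\E\big|\calE(\hat P_t)-\calE(P)\big|
=O\Big(\sqrt{\bar Dd/t}\Big).
\]
For large $n$, we have $\bar D\ge2\gamma$ in the first claim, and $\bar D\ge\beta$ in the second by
Lemma~\ref{lmm:basic}(b). In both, $d=o(m\bar D)$, so the error is $o(\bar D)$ for $t=\Omega(m)$.
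Also $\bar D=O(\E\,\calE(P))$. Hence $F(t)\ge(1-o(1))\,t\inf_PD(P\|Q)$ and
$G(t)\ge(1-o(1))\inf_P\calE(P)$ for $t\asymp m$. Now apply Theorems \ref{thm:weak} and
\ref{thm:exact}.
\end{proof}

\section{Proof of Corollaries \ref{cor:weak} and \ref{cor:exact}}\label{app:dim}

\paragraph{Reduction to $B=o(1)$}
The categorical case has $B=b=o(1)$. With $\phi$ a basis of the centered functions,
Lemma~\ref{lmm:linear} applies with $\nu=\mu$.

In the Gaussian case choose $b\to0$ with $\mu^2\log K=o(b^2)$, and replace each $\calN(v,I_d)$ by
its conditional law on $\{y:|\langle v,y\rangle|\le b\}$. The discarded set has probability
$K^{-\omega(1)}$. The law of $(C^*,A)$ thus changes by $o(1)$ in total variation, uniformly in $v$,
and it suffices to treat the new class, which has $B=o(1)$. Under the new law, the coordinate along
$v$ is the exponential tilt by $|v|$ of a standard normal conditioned on $[-b/|v|,b/|v|]$. All tilts
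in $[0,|v|]$ have variance $1+o(1)$, so the new mean is $(1+o(1))v$. With $\phi(y)=y$,
Lemma~\ref{lmm:linear} applies with $\nu=(1-o(1))\mu$.

Define
\[
\chi^*(t)=\frac{t\mu^4}{t\mu^2+d},\qquad
F^*(t)=\frac12\int_0^t\chi^*(y)\,dy=\frac{t\mu^2}2-\frac d2\log\Big(1+\frac{t\mu^2}d\Big),
\]
and $\crit=(\sqrt{2\log n}+\sqrt{2\log K})^2/K$. Then $\mathsf W=\liminf F^*(m)/(K\ell)$ and
$\mathsf V=\liminf\chi^*(m)/\crit$. The function $\chi^*$ is increasing and concave, so
$t\chi^*(t)/4\le F^*(t)\le t\chi^*(t)/2$. In particular,
\begin{equation}\label{eq:WV}
\liminf\chi^*(m)/(4\gamma)\ge\mathsf W.
\end{equation}
By Lemmas \ref{lmm:linear} and \ref{lmm:basic}(d), every prior satisfies, for $t\asymp m$,
\begin{equation}\label{eq:lower}
\chi_t\ge(1-o(1))\chi^*(t),\qquad\qquad F_\pi(t)\ge(1-o(1))F^*(t).
\end{equation}

\paragraph{The voting exponent}
By Lemma~\ref{lmm:basic}(d), $\calE(R)=(1+o(1))\,g(\chi^2(R))$ uniformly, where
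\[
g(y)=\max_{0\le\lambda\le1}\big\{\lambda\gamma+\tfrac12\lambda(1-\lambda)y\big\}
\]
is convex and nondecreasing. Observe that
\[
\min_{0<\lambda<1}\frac{2(\beta-\lambda\gamma)}{\lambda(1-\lambda)}
=\frac2K\min_{0<\lambda<1}\Big(\frac{\log n}\lambda+\frac{\log K}{1-\lambda}\Big)=\crit.
\]
Let $c\in(0,1)$. If $K\ge n^{1/9}$, then $\beta-\lambda\gamma\ge\beta/9$, and so
\begin{equation}\label{eq:big}
g((1+c)\crit)\ge(1+c/9)\beta,\qquad\qquad g((1-c)\crit)\le(1-c/9)\beta.
\end{equation}
If $K\le n^{1/9}$, then $\gamma\ge8\beta/9$, and (taking $\lambda=3/4$ for the second bound)
\begin{equation}\label{eq:small}
\crit\le4\gamma,\qquad\qquad g(4(1+c)\gamma)\ge(1+c/3)\beta.
\end{equation}

\paragraph{Sufficiency}
If $\mathsf W>1$, then \eqref{eq:lower} and Theorem~\ref{thm:weak} give weak recovery. Suppose also
$\mathsf V>1$. By \eqref{eq:WV}, \eqref{eq:big} and \eqref{eq:small},
$\liminf g(\chi^*(m))/\beta>1$. Jensen's inequality and \eqref{eq:lower} give
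$G(t)\ge(1-o(1))g(\chi^*(t))$. Replacing $m$ by $(1-\epsilon)m$ multiplies $F^*(m)$ and
$g(\chi^*(m))$ by at least $(1-\epsilon)^2$. So \eqref{eq:exactsuff} holds for small $\epsilon$.

\paragraph{A least favorable prior}
We construct priors on the class such that
\begin{equation}\label{eq:upper}
F_\pi(t)\le(1+o(1))F^*(t)+o(K\ell),\qquad m\le t\le2m.
\end{equation}
If probability measures satisfy $M\ge wM'$, then writing $M=wM'+(1-w)M''$ shows that
$wD(M'\|Q^{\otimes t})\le D(M\|Q^{\otimes t})+\log2$. So \eqref{eq:upper} is preserved when the
prior is conditioned on an event of probability $1-o(1)$, and also under the Gaussian truncation.
It therefore suffices to find a random $P$ that satisfies \eqref{eq:upper} and lies in the original
class with high probability.

By passing to subsequences, assume that $d$ is bounded or tends to infinity. If $d$ is bounded, fix
a member with $|v|=\mu$, or with $\chi^2(P)=\mu^2$. Then $F_\pi(t)=(\frac12+o(1))t\mu^2$, which
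gives \eqref{eq:upper}. If $d\to\infty$, put $\tilde\mu^2=(1+d^{-1/4})\mu^2$.

In the Gaussian case take $v\sim\calN(0,\tilde\mu^2I_d/d)$. Then $\mu\le|v|\le2\mu$ with high
probability. The sufficient statistic $t^{-1/2}\sum_jX_j$ has law
$\calN(0,(1+t\tilde\mu^2/d)I_d)$. So $F_\pi(t)$ equals $F^*(t)$ with $\tilde\mu$ in place of $\mu$,
which is at most $(\tilde\mu/\mu)^4F^*(t)$.

In the categorical case let $\Gamma_0,\dots,\Gamma_d$ be i.i.d.\ gamma variables with mean $1$ and
variance $\tilde\mu^2$. Let $\bar\Gamma$ be their average, and set $r_P(j)=\Gamma_j/\bar\Gamma$. By
Chebyshev's inequality, $\chi^2(P)=(1+O_{\Prob}(d^{-1/2}))\tilde\mu^2$. Chernoff's bound gives
$\Prob\{|\Gamma_j-1|>b/4\}\le2e^{-b^2/(48\tilde\mu^2)}=o(1/d)$. So $P\in\calP$ with high
probability. This prior is Dirichlet with total mass $a=(d+1)/\tilde\mu^2$, and
$\hat P_t=(aQ+\sum_{j\le t}\delta_{X_j})/(a+t)$. The Dirichlet-multinomial variance formula gives,
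for every $t$,
\[
\chi_t=\frac{td}{(a+1)(a+t)}\le(1+o(1))\chi^*(t).
\]
For $y\ge0$ we have $y\log y-y+1\le\frac12(y-1)^2+\frac12(1-y)_+^3$. Hence
\[
\E\,D(\hat P_t\|Q)\le\tfrac12\chi_t+\tfrac12\tau_t,\qquad
\text{where }\tau_t=\E\int(1-\hat r_t)_+^3\,dQ.
\]
If $t/a\le\sqrt\mu$, then $\hat r_t\ge1-\sqrt\mu$, and so $\tau_t\le\sqrt\mu\,\chi_t$. Otherwise
$\chi^*(t)=\Omega(\mu^{5/2})$. Since $\bar\Gamma$ is independent of $P$, we have
$r_P(j)=\E[\Gamma_j\mid P]$, and Jensen's inequality gives $\tau_t\le\E|\Gamma_0-1|^3=O(\mu^3)$. In
both cases $\tau_t=O(\sqrt\mu\,\chi^*(t))$. Summing over $t$ proves \eqref{eq:upper}.

\paragraph{Necessity}
If weak recovery is possible, Theorem~\ref{thm:weak} and \eqref{eq:upper} give $\mathsf W\ge1$. It
remains to rule out exact recovery when $\mathsf W\ge1$ and $\chi^*(m)\le(1-c)\crit$ along a
subsequence, for some $c\in(0,1)$. By \eqref{eq:WV} and \eqref{eq:small}, $K\ge n^{1/9}$ eventually
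along this subsequence.

Since $\mathsf W\ge1$, \eqref{eq:lower} and \eqref{eq:upper} give $F_\pi(t)=(1+o(1))F^*(t)$ on
$[m,2m]$ for the constructed prior on the class. Fix a small $\epsilon$, and put
$T=\lfloor(1+\epsilon)m\rfloor$ and $T'=\lfloor(1+2\epsilon)m\rfloor$. Monotonicity of $\chi_t$
gives
\[
(\tfrac12-o(1))\,\epsilon m\,\chi_T\le F_\pi(T')-F_\pi(T)
\le(\tfrac12+o(1))\,\epsilon m\,\chi^*(T').
\]
So $\chi_T\le(1+2\epsilon+o(1))\chi^*(m)\le(1-c/2)\crit=O(\beta)$. For every $t\le T$, Markov's
inequality gives $\chi^2(\hat P_t)\le(1-c/4)\crit$ with probability at least $c/4$. On that event
$\calE(\hat P_t)\le(1-c/36+o(1))\beta$ by \eqref{eq:big}. Lemma~\ref{lmm:converse} with
$\epsilon<c/36$ now shows that exact recovery is impossible. \qed

\section{Proof of Corollary~\ref{cor:holder}}

A member of the class with $\|r-1\|_\infty=y$ has $|r-1|\ge y/2$ on an interval of length
$\Omega(y^{1/s})$. So $y^{2+1/s}=O(\mu^2)$, and $B=o(1)$. Let $\phi$ be an orthonormal basis of the
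centered step functions on $J$ equal bins. Averaging over bins changes $r$ by at most $J^{-s}$.
Hence Lemma~\ref{lmm:linear} applies with $d=J-1$ and $\nu^2=\mu^2-J^{-2s}$, whenever this is
positive.

Let $s\ge1/2$ and take $J=K$. Under the sufficient conditions $K\mu^2\to\infty$, so
$\nu=(1-o(1))\mu$ and $m\mu^2/d\to\infty$. The sufficiency argument of Appendix~\ref{app:dim} then
applies with $x\to\infty$. For necessity, a point mass gives $F(m)\le(\frac12+o(1))m\mu^2$ and
$G(t)\le(1+o(1))g(\mu^2)$. The claim follows from Theorems \ref{thm:weak} and \ref{thm:exact} with
\eqref{eq:big} and \eqref{eq:small}.

Let $s<1/2$ and take $J=\lceil(2/\mu^2)^{1/(2s)}\rceil$. For $t\ge m/4$, every prior has
$\chi_t=\Omega(\min\{\mu^2,K^2\mu^{4+1/s}\})$. If $\mu^2\ge c_2\mu_s^2$, this is at least any
prescribed multiple of $\beta$ once $c_2$ is large. By Lemma~\ref{lmm:basic}(a),
\eqref{eq:exactsuff} then holds.

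For the lower bound put $J=\lfloor(9\mu)^{-1/s}\rfloor$, draw $\sigma$ uniformly from $\{\pm1\}^J$,
and let $r_\sigma(y)=1+\sqrt2\,\mu\,\sigma_j\sin(2\pi Jy)$ on the $j$th bin. Then
$\|r_\sigma-1\|=\mu$ and
\[
|r_\sigma(y)-r_\sigma(z)|\le9\mu\min\{1,J|y-z|\}\le|y-z|^s,
\]
so $r_\sigma$ is in the class. With $\sigma'$ an independent copy of $\sigma$, the inequality
$D\le\log(1+\chi^2)$ gives
\[
F(m)\le\log\E\Big(1+\frac{\mu^2\langle\sigma,\sigma'\rangle}J\Big)^m
\le\frac{m^2\mu^4}{2J}=O(K^4\mu^{4+1/s}).
\]
If $\mu^2\le c_1\mu_s^2$ with $c_1$ small, this violates \eqref{eq:weaknec}. \qed

\section{Proof of Proposition~\ref{prop:lpn}}

Let $K=\lfloor n/\sqrt{\log n}\rfloor$, $p=\lfloor\sqrt n\rfloor$ and $\mu_0^2=(\log n)^{3/4}/K$.
Let $Q$ be uniform on $\{\pm1\}\times\mathbb F_2^p\times\mathbb F_2$, and let
$\calP=\{P_z:z\in\mathbb F_2^p\}$. Under $P_z$ the sign has mean $\mu_0$ and, independently, the
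other two coordinates form a noisy parity sample with secret $z$. Assumption~\ref{ass} holds.

Threshold the row sums of the signs at $(K-1)\mu_0/2$. By Hoeffding's inequality, each index is
misclassified with probability $\exp(-\Omega(\log^{1/4}n))=o(K/n)$. This gives weak recovery.

For every prior and $t\asymp m$,
\[
F_\pi(t)=tD(P_z\|Q)-I(z;X_1,\dots,X_t)\ge tD(P_z\|Q)-p\log2=\Omega(t).
\]
By monotonicity $\E\,D(\hat P_t\|Q)\ge F_\pi(t)/t$, so $G(t)=\Omega(1)$. By
Theorem~\ref{thm:exact}, exact recovery is possible.

Suppose a polynomial-time algorithm achieves it. Given $m$ samples in
$\mathbb F_2^p\times\mathbb F_2$, draw $C^*$ and place the samples on its pairs, together with
independent signs of mean $\mu_0$. Fill the other entries from $Q$, and accept if the algorithm
returns $C^*$. Noisy parity samples are accepted with probability $1-o(1)$. Uniform samples produce
an instance with a single distribution $P'$ that has $\chi^2(P')=\mu_0^2$. Both $\mu_0^2$ and
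$\gamma$ are $o(\beta)$, so $\calE(P')=o(\beta)$ by Lemma~\ref{lmm:basic}. Lemma~\ref{lmm:converse}
with $\epsilon=1/2$ bounds the acceptance probability by $7/8+o(1)$. This is a distinguisher with
constant advantage that runs in time polynomial in $p$. \qed

\end{document}
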